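\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{The Sample Complexity of Feature Selection\\ Under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general Bayesian model of biomarker discovery, the bad features are independent of the good features and of the class label, and nothing else is assumed. We find the number of sample points needed to discover each good feature among $p$ features. For a good feature $g$ it is $(1+o(1))\log p/\iota(g)$, where $\iota(g)$ is the largest shared information of a set containing $g$ and the label. One rule attains this threshold for all good features, with no knowledge of any distribution, no moment conditions and no restriction on the dependence among bad features. In the worst case no rule does better, even if it knows the distributions. Rules that judge each candidate set by its own data alone can lose a factor equal to the number of good features. Barring a degeneracy, univariate filters attain all the thresholds if and only if the good features are independent within each class. For categorical features we also determine the minimax probability of exact recovery at every sample size, up to a shift of $O(\log\log p)$ in $\log p$.
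\end{abstract}

\section{Introduction}

A biomarker study measures tens of thousands of features on a small number of patients, and seeks every feature involved in the difference between two classes. Some of these features differ between the classes on their own. Others can be recognized only in groups, or through their dependence on stronger markers. The irrelevant features also depend on one another, in ways that are hard to model. How many patients are needed before a given marker can be found, and how much is lost by examining one feature at a time?

\citet{FD19} study this problem in the general Bayesian model of \citet{Dalton13}. They show that minimal risk selection is a constant-threshold filter exactly when its marginal posteriors agree with those of an independent model. They also show that Gaussian optimal Bayesian feature filtering (OBF) is consistent. They close by asking for methods that take advantage of correlations, and for a theory of their performance and robustness. \citet{FD20} then prove consistency of the Gaussian posterior with correlated blocks. Both consistency theorems fix the number of features and let the sample grow, so neither says what can be discovered from a small sample in high dimension. The same is true of the consistency results for all-relevant feature selection \citep{Nilsson07} and independence clustering \citep{Ryabko17}.

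In high dimension, sufficient conditions are known for marginal screening \citep{FanLv08}, for screening along a thresholded correlation graph \citep{Li16}, and for nonparametric screening of single features and pairs \citep{Roy22}. Sharp constants for general response models are known when the features are independent and identically distributed \citep{Malyutov78,AS12,SC17}. That assumption excludes both the benefit of dependence among markers and the harm of dependence among the other features.

Our answer is expressed through \emph{shared information}, also called multivariate mutual information. It arose in secret key agreement \citep{CN04,Chan15} and has been used for clustering \citep{Chan16,RV17}. The closest earlier work is by \citet{WH26}. They show that shared information, including the maximum over sets that we use, gives the thresholds for matching several shuffled views of the same objects. Their objects are independent draws from a law with known dependence. A false candidate therefore has a known product law, and it suffices to test each candidate separately and take a union bound. Our lower bound uses independent decoys of the same kind. The difficulty here is the upper bound, since the decoys have an arbitrary joint law and the law of the markers is unknown. We show that separate tests can then fall short by an unbounded factor, and that the threshold is nevertheless attainable.

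This article makes three contributions. (1) We give a rule that controls the familywise error rate at every sample size under arbitrary dependence among bad features, and prove that it finds each good feature at the smallest possible sample size, to first order. (2) For categorical features we determine the optimal probability of exact recovery, which covers weak effects and the critical window. (3) We find the corresponding thresholds for filters, and characterize the distributions for which filtering loses nothing. Contribution (3) turns the link between filtering and independence found by \citet{FD19} into a statement about the true distribution of the data.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:rule} presents the rule and its error control in Theorem~\ref{thm:valid}. Section~\ref{sec:complexity} completes contribution (1) in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and gives contribution (2) in Theorem~\ref{thm:categorical}. Section~\ref{sec:local} gives contribution (3) in Theorem~\ref{thm:filter}, and treats separate tests in Theorem~\ref{thm:local}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes. Four lemmas are proved in Supplementary Material A.

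\section{Model}
\label{sec:model}

\subsection{Good and Bad Features}

Let $F=\{1,\ldots,p\}$, with $p\ge8$, index real-valued features $X_f$. Let $X_0=Y\in\{0,1\}$ be the class label. The sample $S$ is a matrix whose $n$ rows are independent draws from a law $P$, and $S^T$ denotes its columns in $T\subseteq F\cup\{0\}$. Logarithms are natural unless a base is shown.

Call $G\subseteq F$ \emph{separating} if $X_{F\setminus G}$ is independent of $(Y,X_G)$. This is the property that the general Bayesian model requires of the good features. If $G$ and $G'$ are separating, then $(Y,X_{G\cap G'})$, $X_{G\setminus G'}$ and $X_{F\setminus G}$ are mutually independent, so $G\cap G'$ is separating. Hence every law has a smallest separating set $\bar G$. Its members are the \emph{good} features, and the other features are \emph{bad}. We write $V=\bar G\cup\{0\}$ and $d=|\bar G|$. Under a prior on $P$, we write $\pi^*(f)$ for the posterior probability that $f\in\bar G$.

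A \emph{marker law} is a law $Q$ on $\{0,1\}\times\mathbb R^d$, $d\ge1$, under which all $d$ features are good. Let $\cP_p(Q)$ be the set of laws obtained by placing these features at any $d$ positions of $F$, and filling the other positions with any random vector independent of them and of $Y$. We identify a good feature with its coordinate in $Q$.

\begin{mydef}
A possibly randomized selection rule with output $H\subseteq F$ is \emph{$(\alpha,s)$-valid} if $P(H\not\subseteq\bar G)\le\alpha$ for every law $P$ with $|\bar G|\le s$.
\end{mydef}

\subsection{Shared Information}

Let $Q_A$ be the law of $X_A$. For a partition $\cA$ of $T\subseteq V$, let $D_\cA=D(Q_T\,\|\prod_{A\in\cA}Q_A)\in[0,\infty]$, where $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

\begin{mydef}
The \emph{shared information} of $T\subseteq V$, $|T|\ge2$, and the \emph{linked information} of $g\in\bar G$ are
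\begin{equation}
\SI(T)=\min_{\cA}\frac{D_\cA}{|\cA|-1},
\qquad
\iota(g)=\max_{T:\,\{0,g\}\subseteq T\subseteq V}\SI(T),
\end{equation}
where the minimum is over partitions of $T$ with at least two blocks.
\end{mydef}

Taking $T=\{0,g\}$ gives $\iota(g)\ge I(X_g;Y)$, and splitting off the label gives $\iota(g)\le\log2$. By Lemma~\ref{lem:partition}, $\min_g\iota(g)=\SI(V)$. This is positive, because $D_\cA=0$ would produce a smaller separating set.

The \emph{quantizer of depth $r$} cuts the real line at the points $j2^{-r}$, $|j|\le r2^r$. A superscript $(r)$ indicates that every feature has been quantized at this depth. The quantizers are nested and generate the Borel sets. Divergence is monotone and continuous along increasing $\sigma$-fields \citep{vEH14}, so
\begin{equation}
\label{eq:quantize}
D^{(r)}_\cA\uparrow D_\cA\quad\text{and}\quad\SI^{(r)}(T)\uparrow\SI(T)\quad\text{as }r\to\infty.
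\end{equation}

\section{Pruned Information Linkage}
\label{sec:rule}

Searching for a tightly dependent set of $k$ features ought to cost $\log p$ and not $k\log p$, because naming one member names the rest. This reasoning fails when the bad features contain about $p^k$ such sets. In that case, however, each of them lies in far more such sets than a good feature does. We therefore delete features that lie in too many. We do so in increasing order of set size, so that each round removes the source of spurious sets in the next.

The inputs are a bound $s\ge1$ on $|\bar G|$, an order $K\ge2$, a level $\alpha\in(0,1)$ and a quantizer with $q\ge2$ cells. Hats on information quantities refer to the empirical distribution of the quantized sample. Put
\begin{equation}
\beta=1-\frac1{\log p},\quad M=(\log p)^{q^K},\quad\Delta=(s+1)^K,\quad
\lambda=\frac{2K^2\Delta^2Mp}{\alpha},\quad t=\frac{\log(K^K\lambda)}{\beta}.
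\end{equation}
Since $\beta>1/2$ and $\beta^{-1}\log p=\log p+\beta^{-1}$, we have, with an absolute constant,
\begin{equation}
\label{eq:t}
t=\log p+O\big(q^K\log\log p+K\log(s+1)+\log(1/\alpha)\big).
\end{equation}
For nonempty $T\subseteq F\cup\{0\}$, let $\hat H(T)$ be the empirical entropy of $X_T$, and define
\begin{equation}
m(T)=e^{-\beta n\hat H(T)},\qquad
Z(T)=\sum_{\cA}\prod_{A\in\cA}\lambda m(A),\qquad
w(T)=\frac{\lambda m(T)}{Z(T)}\in(0,1],
\end{equation}
where the sum is over all partitions of $T$. Thus $w(T)$ is the posterior probability that $T$ is a single block in a product partition model \citep{Hartigan90}, with a tempered maximized likelihood in place of the marginal likelihood. For $T=\{0,f\}$ it has the form $h/(1+h)$ of the OBF posterior, with $h=e^{\beta n\hat I(X_f;Y)}/\lambda$.

\emph{Pruned information linkage} (PIL) has two steps.
\begin{enumerate}
\item \emph{Prune.} Draw $\xi_2,\ldots,\xi_K$ independently and uniformly from $(0,1)$, and let $U_1=F\cup\{0\}$. For $k=2,\ldots,K$, set
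\begin{equation}
\deg_k(f)=\sum_{T\subseteq U_{k-1}:\,|T|=k,\ f\in T}w(T),
\qquad U_k=\{f\in U_{k-1}:\deg_k(f)\le\Delta+\xi_k\}.
\end{equation}
\item \emph{Link.} Accept every $T\subseteq U_K$ with $2\le|T|\le K$ and $w(T)>1/2$. Output the set $\hat G$ of features joined to $0$ by a chain of overlapping accepted sets.
\end{enumerate}

The next theorem says that PIL acts on the good features as if the bad ones were absent. Condition (ii) allows the bad data to be any fixed matrix, so even its rows need not be independent. The random thresholds prevent the good data from influencing which bad features survive.

\begin{mythm}
\label{thm:valid}
Let $F\cup\{0\}$ be the disjoint union of $V\ni0$ and $B$. Suppose (i) $|V|\le s+1$ and the rows of $S^V$ are independent and identically distributed, and (ii) $S^B$ is independent of $S^V$. Then, with probability at least $1-\alpha$, we have $\hat G\subseteq V$, and $\hat G\cup\{0\}$ contains every $T\subseteq V$ with $0\in T$, $2\le|T|\le K$ and $n\widehat\SI(T)>t$. In particular, PIL is $(\alpha,s)$-valid.
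\end{mythm}

\begin{proof}
Run the pruning step on the columns in $B$ alone, with the same constants and the same $\xi_k$. This gives sets $B=B_1\supseteq\cdots\supseteq B_K$ and degrees $\deg_k^0$, which depend only on $S^B$ and the $\xi_k$. For $1\le c\le K$,
\begin{equation}
\label{eq:mass}
\sum_{C\subseteq B_c:\,|C|=c}w(C)\le2p\Delta.
\end{equation}
Indeed, the sum is at most $p$ when $c=1$, and at most $\sum_{b\in B_c}\deg^0_c(b)\le p(\Delta+1)$ otherwise.

First we bound the weight of sets that meet both $V$ and $B$. Let $A\subseteq V$ and $C\subseteq B$ be nonempty. A partition of $A$ and a partition of $C$ together form a partition of $A\cup C$, so $Z(A\cup C)\ge Z(A)Z(C)$. Hence
\begin{equation}
\label{eq:split}
w(A\cup C)\le\frac{w(A)w(C)}{\lambda}\,\frac{m(A\cup C)}{m(A)m(C)}
\le\frac{w(C)}{\lambda}\,e^{\beta n\hat I(X_A;X_C)}.
\end{equation}
For $2\le k\le K$, let $\Lambda_k$ be the sum of $w(A\cup C)$ over nonempty $A\subseteq V$ and nonempty $C\subseteq B_{k-1}$ with $|A|+|C|=k$. Condition on $S^B$ and all the $\xi_j$. By Lemma~\ref{lem:evalue}, the exponential in~\eqref{eq:split} has conditional mean at most $M$. There are at most $(s+1)^K=\Delta$ choices of $A$. For each, $c=k-|A|$ is at most $k-1$, so $B_{k-1}\subseteq B_c$ and~\eqref{eq:mass} applies. Therefore
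\begin{equation}
E(\Lambda_k)\le\frac{2p\Delta^2M}{\lambda}=\frac{\alpha}{K^2}.
\end{equation}

Next we show that these sets rarely change a pruning decision. For $b\in B_{k-1}$, let $\delta_k(b)$ be the sum of the terms of $\Lambda_k$ with $b\in C$. Then $\sum_b\delta_k(b)\le(k-1)\Lambda_k$. Let $\mathcal E_k$ be the event that $\Lambda_k>1/2$, or that
\begin{equation}
\label{eq:cross}
\deg_k^0(b)\le\Delta+\xi_k<\deg_k^0(b)+\delta_k(b)\quad\text{for some }b\in B_{k-1}.
\end{equation}
The set $B_{k-1}$ and the functions $\deg_k^0$ and $\delta_k$ are determined by $S$ and $\xi_2,\ldots,\xi_{k-1}$. Given these, $\xi_k$ is uniform, so~\eqref{eq:cross} has conditional probability at most $(k-1)\Lambda_k$. With Markov's inequality for $\Lambda_k$, the probability of $\mathcal E_k$ is at most $(k+1)\alpha/K^2$. The sum over $k$ is at most $(K-1)(K+1)\alpha/K^2<\alpha$.

Suppose no $\mathcal E_k$ occurs. We show by induction that $U_k=V\cup B_k$, which is clear for $k=1$. Assume it for $k-1$. If $f\in V$, then $\deg_k(f)\le s^{k-1}+\Lambda_k\le\Delta$, so $f$ survives. If $b\in B_{k-1}$, then $\deg_k(b)=\deg_k^0(b)+\delta_k(b)$. Since~\eqref{eq:cross} fails, $b$ survives exactly when $b\in B_k$. This completes the induction.

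Now let $T\subseteq U_K$ have size $k\le K$ and meet both $V$ and $B$. Then $w(T)$ is a term of $\Lambda_k$, so $w(T)\le1/2$ and $T$ is not accepted. Hence $\hat G\subseteq V$. Finally, let $T\subseteq V$ have $2\le|T|\le K$ and $n\widehat\SI(T)>t$. It has at most $K^K$ partitions, and $\lambda e^{-\beta n\widehat\SI(T)}<K^{-K}$. Thus
\begin{equation}
\frac1{w(T)}-1=\sum_{|\cA|\ge2}\lambda^{|\cA|-1}e^{-\beta n\hat D_\cA}
\le\sum_{|\cA|\ge2}\big(\lambda e^{-\beta n\widehat\SI(T)}\big)^{|\cA|-1}<1,
\end{equation}
and $T$ is accepted.
\end{proof}

\section{Sample Complexity}
\label{sec:complexity}

From now on $p\to\infty$, the sample size $n$ depends on $p$, and $\epsilon\in(0,1)$ is fixed.

\subsection{Sufficient Sample Size}

\begin{mydef}
The inputs of PIL are \emph{slowly growing} if they depend only on $p$, the quantizer has depth $r$, we have $r,s,K\to\infty$ and $\alpha\to0$, and the remainder in~\eqref{eq:t} is $o(\log p)$.
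\end{mydef}

Any sequence $s\to\infty$ with $s=p^{o(1)}$ can be completed to slowly growing inputs. One such choice serves for all marker laws in the next theorem.

\begin{mythm}
\label{thm:upper}
Let $Q$ be a marker law and $g$ one of its features. Suppose (i) the inputs are slowly growing, and (ii) $n\ge(1+\epsilon)\log p/\iota(g)$. Then
\[
\inf_{P\in\cP_p(Q)}P(g\in\hat G\subseteq\bar G)\to1.
\]
In particular, $P(\hat G=\bar G)\to1$ uniformly on $\cP_p(Q)$ if $n\ge(1+\epsilon)\log p/\SI(V)$.
\end{mythm}

\begin{proof}
Let $T$ attain $\iota(g)$. By~\eqref{eq:quantize}, there is a depth $r_0$ with $\SI^{(r_0)}(T)>\iota(g)/(1+\epsilon/2)$. For large $p$ we have $r\ge r_0$, $K\ge|T|$ and $s\ge d$. Coarsening a quantizer can only decrease $\widehat\SI(T)$. At depth $r_0$, it is a continuous function of finitely many cell frequencies. Hoeffding's inequality therefore gives $c>0$ such that, for large $p$, with probability at least $1-e^{-cn}$,
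\begin{equation}
\label{eq:power}
n\widehat\SI(T)>\frac{n\,\iota(g)}{1+\epsilon/2}\ge\frac{1+\epsilon}{1+\epsilon/2}\log p>t.
\end{equation}
Here $n\ge\log_2p\to\infty$, and $c$ depends only on $Q_T$ and $\epsilon$. Now apply Theorem~\ref{thm:valid}.
\end{proof}

The guarantee passes to optimal Bayesian feature selection. Take any proper prior on laws with $|\bar G|\le s$. Every $f\in\hat G$ has $\pi^*(f)\ge P(\hat G\subseteq\bar G\mid S,\xi_2,\ldots,\xi_K)$, and the right side has mean at least $1-\alpha$. So, with probability at least $1-\sqrt\alpha$ under the Bayesian model, every feature selected by PIL has $\pi^*(f)\ge1-\sqrt\alpha$.

Exact independence of the other features is not needed. Suppose $X_V$ has law $Q$ and mutual information $\eta$ with the remaining features. The failure event of Theorem~\ref{thm:valid} has probability at most $\alpha$ under the product of the two marginals. By data processing, its true probability is at most $(n\eta+\log2)/\log(1/\alpha)$. If $n\eta=o(\log p)$, then $P(g\in\hat G\subseteq V)\to1$ still holds for suitable slowly growing inputs.

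\subsection{Necessary Sample Size}

For $\gamma>0$, let $G_\gamma=\{g\in\bar G:\iota(g)>\gamma\}$. Under the prior in the next theorem, $\bar G$ determines $P$. It is thus a general Bayesian model in which only the positions of the good features are unknown. The rules in the theorem may depend on $Q$ and on the prior. The proof is a soft covering argument \citep{Cuff13}, with Jensen's inequality used in the manner of \citet{YAG13}.

\begin{mythm}
\label{thm:lower}
Let $Q$ be a marker law and $\gamma>0$. Suppose (i) $G_\gamma\ne\bar G$, and (ii) $n\le(1-\epsilon)\log p/\gamma$. Then there are priors on $\cP_p(Q)$ under which the following hold.
\begin{enumerate}
\item[(a)] For every $g\in\bar G\setminus G_\gamma$, $\pi^*(g)\to0$ in probability.
\item[(b)] Every $(\alpha,d)$-valid rule satisfies $P(H\not\subseteq G_\gamma)\le\alpha+o(1)$.
\item[(c)] Every rule with $E|H|$ bounded satisfies $E|H\cap(\bar G\setminus G_\gamma)|\to0$, and every rule satisfies $P(H=\bar G)\to0$.
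\end{enumerate}
\end{mythm}

\begin{proof}
Let $A_0=G_\gamma\cup\{0\},A_1,\ldots,A_k$ be the partition of Lemma~\ref{lem:partition}, and let $N=\lfloor p/d\rfloor$. Fix positions for $G_\gamma$. For each $j\ge1$, fix $N$ ordered tuples of $|A_j|$ positions, called slots, with all positions distinct. Set the unused features to zero.

Under the law $P_\circ$, the block $A_0$ has law $Q_{A_0}$, each slot of type $j$ has law $Q_{A_j}$, and all of these are independent. For $u\in\{1,\ldots,N\}^k$, let $P_u$ be the same, except that $A_0$ and slots $u_1,\ldots,u_k$ jointly have law $Q$. Then $P_u\in\cP_p(Q)$, and we give $u$ the uniform prior. The divergences in Lemma~\ref{lem:partition} are finite, so the likelihood ratios $L_u=dP_u^n/dP_\circ^n$ exist. The marginal law $\bar P$ of the sample has density $L=N^{-k}\sum_vL_v$ with respect to $P_\circ^n$.

For $J\subseteq\{1,\ldots,k\}$, consider the true blocks $A_0$ and $A_j$, $j\in J$. Let $\ell_J$ be the log-likelihood ratio of their joint law against the product of their marginals, evaluated on the $n$ sample points. In particular, $\ell_\emptyset=0$. If $v$ agrees with the true $u$ exactly on $J$, integrating out the other slots of $v$ gives $E(L_v\mid u,S^V)=e^{\ell_J}$. There are at most $N^{k-|J|}$ such $v$. Hence
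\begin{equation}
\label{eq:R}
E(L\mid u,S^V)\le1+R,\qquad R=\sum_{J\ne\emptyset}N^{-|J|}e^{\ell_J}.
\end{equation}
For nonempty $J$, $\ell_J$ is a sum of $n$ independent, identically distributed, integrable terms with mean at most $\gamma|J|$. By the strong law, $\sup_n(\ell_J-(1+\epsilon)n\gamma|J|)$ is almost surely finite, and its distribution does not depend on $p$. Since $(1+\epsilon)n\gamma\le(1-\epsilon^2)\log p$ and $\log N=\log p+O(1)$, it follows that $R\to0$ in probability.

For (a), let $g\in A_j$ with $j\ge1$. Then
\[
\pi^*(g)=L^{-1}\cdot N^{-k}\sum_{v:\,v_j=u_j}L_v .
\]
The second factor has conditional mean at most $R$, so it tends to zero in probability. The first is bounded in probability, since $\bar P(L\le\delta)\le\delta$ for all $\delta>0$.

For (b), let $\tau$ be the total variation distance between $\bar P$ and $P_\circ^n$. Using $E_\circ L=1$ and then the Cauchy--Schwarz inequality,
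\[
\bar E\Big(\frac{L}{1+L}\Big)=E_\circ\Big(\frac{L^2}{1+L}\Big)
=\frac12+\frac14E_\circ\Big(\frac{(L-1)^2}{1+L}\Big)\ge\frac{1+\tau^2}{2}.
\]
By Jensen's inequality and~\eqref{eq:R}, the left side is at most $E((1+R)/(2+R))$, which tends to $1/2$. Thus
\begin{equation}
\label{eq:tv}
\tau\to0.
\end{equation}
Under $P_\circ$ the set $G_\gamma$ is separating, so a valid rule has $P_\circ(H\not\subseteq G_\gamma)\le\alpha$. This proves (b).

For (c), split the features according to whether $\pi^*(f)\le\delta$. This gives
\[
E|H\cap(\bar G\setminus G_\gamma)|=E\sum_{f\in H\setminus G_\gamma}\pi^*(f)
\le\delta E|H|+\sum_{g\in\bar G\setminus G_\gamma}P(\pi^*(g)>\delta).
\]
Apply (a) and let $\delta\to0$. For exact recovery we may assume $|H|\le d$, so the last claim follows.
\end{proof}

Taking $\gamma=\iota(g)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the sample size needed to discover $g$ is
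\begin{equation}
n=(1+o(1))\,\frac{\log p}{\iota(g)}.
\end{equation}

The number of good features may also grow. Suppose they form $p^{o(1)}$ blocks that are independent given $Y$, where each block together with $Y$ follows one of finitely many fixed marker laws, all of which occur. Let $\sigma$ be the least shared information of these laws. Then the threshold for exact recovery is $\log p/\sigma$. For sufficiency, take $s\ge|\bar G|$ and sum the bound $e^{-cn}$ in~\eqref{eq:power} over the blocks. For necessity, apply Theorem~\ref{thm:lower}(c) to one weakest block, since the other blocks can be simulated from the labels.

\subsection{Categorical Features}

Now let the good features take values in $\{1,\ldots,q\}$. For a partition $\cA$ of $V$, let $\ell_\cA$ be the sum of $\log(Q(x)/\prod_{A\in\cA}Q_A(x_A))$ over the $n$ rows $x$ of $S^V$. Define
\begin{equation}
\Psi_n(a)=P\big(\ell_\cA>(|\cA|-1)a\text{ for every }\cA\text{ with }|\cA|\ge2\big).
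\end{equation}
The next theorem is uniform in $n$ and $Q$. The supremum in it includes rules that know $Q$.

\begin{mythm}
\label{thm:categorical}
Run PIL with $s=d$, $K=d+1$, $\alpha=1/\log p$, and $q$ cells that separate the values $1,\ldots,q$. There is a constant $C=C(q,d)$ such that, for all $n$, all $p\ge\max(8,d)$ and all marker laws $Q$ on $\{0,1\}\times\{1,\ldots,q\}^d$,
\begin{align*}
\Psi_n(\log p+C\log\log p)-\frac{C}{\log p}
&\le\inf_{P\in\cP_p(Q)}P(\hat G=\bar G)\\
&\le\sup_H\inf_{P\in\cP_p(Q)}P(H=\bar G)
\le\Psi_n(\log p-C\log\log p)+\frac{C}{\log p}.
\end{align*}
\end{mythm}

\begin{proof}
Let $\hat Q$ be the empirical law of $S^V$. Expanding the logarithm and then using data processing,
\[
n\hat D_\cA=\ell_\cA+nD(\hat Q\|Q)-\sum_{A\in\cA}nD(\hat Q_A\|Q_A)
\ge\ell_\cA-(|\cA|-1)\,nD(\hat Q\|Q).
\]
Put $b=\beta^{-1}\log(M/\alpha)$. By~\eqref{eq:agrawal} and Markov's inequality, $nD(\hat Q\|Q)\le b$ with probability at least $1-\alpha$. Hence $n\widehat\SI(V)>t$ with probability at least $\Psi_n(t+b)-\alpha$. Since $t+b=\log p+O(\log\log p)$, Theorem~\ref{thm:valid} gives the first inequality.

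For the last inequality, we may enlarge $C$ and assume $p\ge d2^{d+1}$. Let $N=\lfloor p/(d2^d)\rfloor$. As bad features take $N$ independent copies of $X_A$ for every nonempty $A\subseteq\bar G$, pad with constants, and put all $p$ columns in uniformly random order. This defines a prior on $\cP_p(Q)$.

Fix $\cA=\{A_0,\ldots,A_k\}$ with $0\in A_0$ and $k\ge1$. For each $j\ge1$, exchange the true block $A_j$ with a uniformly chosen one of the $N+1$ tuples of its type, itself included. The order remains uniform. Given the order before the exchanges, we have the model in the proof of Theorem~\ref{thm:lower} for the partition $\cA$, with $N+1$ slots of each type and some independent columns whose law does not depend on $u$. In this model $\bar G$ determines $u$, and $L_u=e^{\ell_\cA}$. Lemma~\ref{lem:guess} gives
\[
P(H=\bar G,\ \ell_\cA\le ka)\le(e^a/N)^k.
\]
Take $a=\log N-\log\log p$ and sum over $\cA$. We obtain $P(H=\bar G)\le\Psi_n(a)+(d+1)^{d+1}/\log p$ under the prior, as required.
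\end{proof}

The theorem has two consequences. First, let $Q$ vary with $p$, with $q$ and $d$ fixed and smallest nonzero cell probability $p^{-o(1)}$. By Lemma~\ref{lem:variance}, $\operatorname{Var}(\ell_\cA)\le o(\log p)\,nD_\cA$. By Chebyshev's inequality, both bounds tend to one if $n\,\SI(V)\ge(1+\epsilon)\log p$, and to zero if $n\,\SI(V)\le(1-\epsilon)\log p$. The threshold therefore persists for arbitrarily weak effects, where $n$ is much larger than $\log p$.

Second, fix $Q$ and suppose $(n\,\SI(V)-\log p)/\sqrt n\to z\in\mathbb R$. Let $(\zeta_\cA)$ be the centered Gaussian vector, indexed by the partitions attaining $\SI(V)$, whose covariance is that of $(\ell_\cA)$ for $n=1$. Assume each $\zeta_\cA$ has positive variance. Since $\log\log p=o(\sqrt n)$, the central limit theorem shows that both bounds converge to
\begin{equation}
P\big(\zeta_\cA>-(|\cA|-1)z\text{ for all }\cA\text{ attaining }\SI(V)\big).
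\end{equation}
So PIL attains the minimax success probability throughout the critical window.

\section{Filters and Other Local Rules}
\label{sec:local}

\subsection{Optimality of Filtering}

A \emph{univariate filter} ranks features by scores $h(f,S^{\{0,f\}})$, breaks ties by index, and outputs an initial segment of the ranking. This follows \citet{FD19}, except that we let the length of the segment depend on the whole sample. Call $Q$ \emph{nondegenerate} if no nonconstant function of one good feature almost surely equals a function of another. This holds, for example, when each pair of good features has a positive joint density.

\begin{mythm}
\label{thm:filter}
Let $Q$ be a marker law.
\begin{enumerate}
\item[(a)] With slowly growing inputs, the filter $H=\{f:n\hat I(X_f;Y)>t\}$ has $P(g\in H\subseteq\bar G)\to1$ uniformly on $\cP_p(Q)$ if $nI(X_g;Y)\ge(1+\epsilon)\log p$. If $nI(X_g;Y)\le(1-\epsilon)\log p$, then every univariate filter has $\inf_{P\in\cP_p(Q)}P(g\in H\subseteq\bar G)\to0$.
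\item[(b)] Let $Q$ be nondegenerate. Then $I(X_g;Y)=\iota(g)$ for all $g\in\bar G$ if and only if the good features are mutually independent given $Y$.
\end{enumerate}
\end{mythm}

\begin{proof}
(a) By Lemma~\ref{lem:evalue}, each bad feature is selected with probability at most $Me^{-\beta t}\le\alpha/p$. The argument for~\eqref{eq:power}, with $T=\{0,g\}$ and $I(X_g;Y)$ in place of $\iota(g)$, shows that $g$ is selected with probability tending to one.

For the converse, fix the positions of the other good features. Put $g$ at a uniform position $u$ among the remaining $N=p-d+1$, and fill the rest with independent copies of $X_g$. If $g\in H\subseteq\bar G$, then $u$ ranks first among these $N$ positions. The position that ranks first is a function of the labels and these $N$ columns only. In this smaller experiment, let $L_u$ be the likelihood ratio against full independence. Then $\log L_u$ is a sum of $n$ independent, identically distributed terms with mean $I(X_g;Y)$, and it is zero if this mean is zero. As in the proof of Theorem~\ref{thm:lower}, $P(L_u>p^{1-\epsilon^2/2})\to0$. By Lemma~\ref{lem:guess}, $u$ ranks first with probability tending to zero.

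(b) Suppose the good features are independent given $Y$, and let $\{0,g\}\subseteq T$. Splitting off $g$ gives $\SI(T)\le I(X_g;X_{T\setminus\{g\}})=I(X_g;Y)$. Hence $\iota(g)=I(X_g;Y)$.

Conversely, suppose $\iota(g)=I(X_g;Y)$ for all $g$. Let $G\subseteq\bar G$ be nonempty, and put $\mu=\min_{g\in G}I(X_g;Y)$. Then $\mu=\min_{g\in G}\iota(g)$, so $\mu>0$ and $\SI(G\cup\{0\})\le\mu$. Let $A_0\ni0,A_1,\ldots,A_k$ attain $\SI(G\cup\{0\})$. By the chain rule,
\[
k\mu\ge\sum_{j=1}^kI(X_{A_j};X_{A_0\cup\cdots\cup A_{j-1}}).
\]
The $j$th term is at least $I(X_{A_j};Y)\ge\mu$, so every term equals $\mu$. With $A=A_k$, the last term gives
\[
\mu=I(X_A;Y)+I(X_A;X_{G\setminus A}\mid Y).
\]
For each $g\in A$ we have $I(X_A;Y)\ge I(X_g;Y)\ge\mu$. It follows that $X_A$ and $X_{G\setminus A}$ are independent given $Y$, and that $I(X_A;Y)=I(X_g;Y)$. The latter means that $P(Y=1\mid X_g)=P(Y=1\mid X_A)$ almost surely, for each $g\in A$. This random variable is nonconstant because $\mu>0$, so nondegeneracy forces $|A|=1$. Thus every nonempty $G\subseteq\bar G$ has a member that is independent of its other members given $Y$. Removing such members one at a time proves mutual independence.
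\end{proof}

\subsection{The Cost of Separate Tests}

Call a rule \emph{local} if it accepts or rejects each set $T\subseteq F\cup\{0\}$ using only $T$, $S^T$ and independent randomization, and outputs the features joined to $0$ by a chain of overlapping accepted sets. The sets may have any size, and the tests may depend on $Q$. Examples include thresholded correlation networks, exhaustive interaction tests with fixed cutoffs, and the partition tests of \citet{WH26} transferred to our setting. PIL without its pruning step is also local.

\begin{mythm}
\label{thm:local}
For every $d\ge2$ there is a marker law $Q$ with $d$ features for which the following hold. With slowly growing inputs, PIL has $P(\hat G=\bar G)\to1$ uniformly on $\cP_p(Q)$ if $n\ge(1+\epsilon)\log_2p$. Every $(\alpha,d)$-valid local rule has $\inf_{P\in\cP_p(Q)}P(H\ne\emptyset)\le2\alpha+o(1)$ if $n\le(1-\epsilon)\,d\log_2p$.
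\end{mythm}

\begin{proof}
Let $W,W_1,\ldots,W_d$ be independent fair bits. Let $Y$ be the parity of $W_1,\ldots,W_d$, and let $X_g=2W+W_g$. The joint entropy of $X_V$ is $d+1$ bits. A proper subset $A$ of $V$ has entropy $|A|+1$ bits if it contains a feature, and $\{0\}$ has entropy one bit. So for $|\cA|\ge2$, $D_\cA/\log2$ is the number of blocks that contain a feature, which is at least $|\cA|-1$. Hence $\SI(V)=\log2$, and Theorem~\ref{thm:upper} gives the first claim.

Under the law of $(Y,W_1,\ldots,W_d)$, every proper subset of the variables is mutually independent. Every feature thus has linked information $\gamma=(\log2)/d$, and $G_\gamma=\emptyset$. Take $P_\circ$ and $P_u$ from the proof of Theorem~\ref{thm:lower} for this law and this $\gamma$. Add $2W$ to all $p$ features, with one independent fair bit $W$ per row, and call the resulting laws $P_\circ'$ and $P_u'$. This does not increase the distance in~\eqref{eq:tv}. No feature is good under $P_\circ'$, so a valid rule has $P'_\circ(H\ne\emptyset)\le\alpha$. Hence $P_u'(H\ne\emptyset)\le\alpha+o(1)$ for some $u$.

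Under $P_u'$, the label and the slots $u$ have joint law $Q$. Take $P\in\cP_p(Q)$ with its good features in the same slots. Let $\mathcal E$ be the event that some $T\subseteq V$ with $0\in T$ and $|T|\ge2$ is accepted. By locality, $P(\mathcal E)=P_u'(\mathcal E)\le\alpha+o(1)$. Outside $\mathcal E$, a nonempty output contains a bad feature, which has $P$-probability at most $\alpha$.
\end{proof}

\section{Thresholds in Two Synthetic Models}
\label{sec:examples}

First suppose the good features are mutually independent when the label is ignored. For a partition $\cA$ of $V$, let $A$ be the union of the blocks that do not contain $0$. Then $D_\cA=I(X_A;Y\mid X_{\bar G\setminus A})$, however $A$ is divided. The threshold for exact recovery is therefore
\begin{equation}
\max_{\emptyset\ne A\subseteq\bar G}\frac{|A|\log p}{I(X_A;Y\mid X_{\bar G\setminus A})}.
\end{equation}
This recovers the classical formula for a fixed number of active inputs in a random design \citep{Malyutov78,AS12,SC17}.

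Next take the microarray model of \citet[Section~6]{FD19}, with equally likely classes. One of its blocks has five Gaussian markers with variance $0.49$, correlation $0.8$ and mean shifts $1,1/2,\ldots,1/5$. Since the Gaussian law maximizes entropy for a given variance,
\[
I(X_5;Y)\le\tfrac12\log\big(1+0.2^2/(4\cdot0.49)\big)<0.0102.
\]
Let $T=\{0,1,5\}$. A partition that separates $1$ from $5$ has at most three blocks, and has divergence at least $I(X_1;X_5\mid Y)=-\frac12\log0.36>0.51$. The remaining partition has divergence $I(X_1,X_5;Y)$. The squared Mahalanobis distance between the classes for this pair is $0.72/(0.36\cdot0.49)>4$, so its Bayes error is below $0.16$. Fano's inequality then gives $I(X_1,X_5;Y)>0.25$. Hence $\iota(5)>0.25$. As $p\to\infty$, every filter needs more than $24$ times the optimal sample size to guarantee discovery of this marker.

\section{Conclusion}
\label{sec:conclusion}

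Linked information ranks the good features by the sample size at which they can be discovered. Dependence among good features lowers these sample sizes, and shared information measures by how much. To first order, unknown distributions and arbitrary dependence among the bad features cost no more than independent decoys with a known law.

Some limits remain. For fixed $K$, PIL examines about $p^K$ sets, and its constants were chosen for the proofs and not for use at moderate $p$. Sharpness is proved for a fixed number of good features, or for $p^{o(1)}$ of them in bounded blocks, and vanishing effects are covered only for categorical features. We do not know the thresholds when the number of good features is a power of $p$. It would also be useful to find the best thresholds attainable in nearly quadratic time.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\themylem}{S\arabic{mylem}}
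\section*{Supplementary Material A}
\section{Proof of Lemmas}

The first lemma is essentially the description of info-clusters by \citet{Chan16}. We include a proof that allows infinite divergences.

\begin{mylem}
\label{lem:partition}
For every $\gamma\ge0$ there is a partition $A_0,\ldots,A_k$ of $V$ with $A_0=\{0\}\cup\{g:\iota(g)>\gamma\}$ such that, for every $J\subseteq\{1,\ldots,k\}$, the family $\cA_J=\{A_0\}\cup\{A_j:j\in J\}$ satisfies $D_{\cA_J}\le\gamma|J|$. Moreover, $\min_g\iota(g)=\SI(V)$.
\end{mylem}

\begin{proof}
Let $H^{(r)}(A)$ be the entropy of $X_A$ at depth $r$. Among the partitions of $V$ that minimize $\sum_{A\in\cA}(H^{(r)}(A)-\gamma)$, choose one with the most blocks. Some partition $A_0\ni0,A_1,\ldots,A_k$ is chosen for infinitely many $r$.

For these $r$, merging the blocks of $\cA_J$ does not decrease the objective, so $D^{(r)}_{\cA_J}\le\gamma|J|$. By~\eqref{eq:quantize}, $D_{\cA_J}\le\gamma|J|$. Splitting $A_0$ strictly increases the objective, so $\SI(A_0)\ge\SI^{(r)}(A_0)>\gamma$ if $|A_0|\ge2$. Thus every feature in $A_0$ has $\iota(g)>\gamma$.

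If $0\in T\not\subseteq A_0$, let $J=\{j\ge1:A_j\cap T\ne\emptyset\}$. The blocks of $\cA_J$ cut $T$ into $|J|+1$ parts, so $\SI(T)\le\gamma$ by data processing. Thus every feature outside $A_0$ has $\iota(g)\le\gamma$.

Finally, $\iota(g)\ge\SI(V)$ for all $g$ by definition. For $\gamma=\SI(V)$ we cannot have $A_0=V$, so equality holds for some $g$.
\end{proof}

We use the following result of \citet[Theorem~I.3]{Agrawal20}. If $\hat\nu$ is the empirical law of $n\ge1$ independent draws from a law $\nu$ on $m$ points, and $0\le\beta<1$, then
\begin{equation}
\label{eq:agrawal}
E\big(e^{\beta nD(\hat\nu\|\nu)}\big)\le(1-\beta)^{-(m-1)}.
\end{equation}

\begin{mylem}
\label{lem:evalue}
Under the conditions of Theorem~\ref{thm:valid}, let $A\subseteq V$ and $C\subseteq B$ be nonempty with $|A|+|C|\le K$. Then $E(e^{\beta n\hat I(X_A;X_C)}\mid S^B)\le M$.
\end{mylem}

\begin{proof}
Let $\nu$ and $\hat\nu$ be the true and empirical laws of the quantized $X_A$. Group the rows by the quantized value $x$ of $X_C$. Let $n_x$ be the size of a nonempty group, and let $\hat\nu_x$ be the empirical law of the quantized $X_A$ within it. Then
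\[
n\hat I(X_A;X_C)=\sum_xn_xD(\hat\nu_x\|\nu)-nD(\hat\nu\|\nu)\le\sum_xn_xD(\hat\nu_x\|\nu).
\]
Given $S^B$, the groups are independent samples from $\nu$. There are at most $q^{|C|}$ groups, and $\nu$ has at most $q^{|A|}$ atoms. Applying~\eqref{eq:agrawal} to each group bounds the conditional mean by $(1-\beta)^{-q^K}=M$.
\end{proof}

The next lemma is a standard converse bound in the style of \citet{VH94}.

\begin{mylem}
\label{lem:guess}
Let $u$ be uniform on $m$ values. Given $u$, let the data have density $L_u$ with respect to a probability measure $P_\circ$. Then every estimator $\hat u$ satisfies $P(\hat u=u,\ L_u\le a)\le a/m$ for all $a>0$.
\end{mylem}

\begin{proof}
The probability is $m^{-1}\sum_vE_\circ(L_v\mathbf 1\{\hat u=v,\,L_v\le a\})\le(a/m)\sum_vP_\circ(\hat u=v)\le a/m$.
\end{proof}

\begin{mylem}
\label{lem:variance}
If $Q$ is categorical with smallest nonzero cell probability $\kappa$, then
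$\operatorname{Var}(\ell_\cA)\le(2+d\log(1/\kappa))\,nD_\cA$.
\end{mylem}

\begin{proof}
It suffices to take $n=1$. On the support of $Q$ we have $Q_A(x_A)\ge Q(x)\ge\kappa$, so $\ell_\cA\le d\log(1/\kappa)$. For every real $y$,
\[
y^2\le(2+\max(y,0))(y-1+e^{-y}).
\]
For $y\le0$ this follows from the exponential series. For $y\ge0$ it is equivalent to $\tanh(y/2)\le y/2$. Now put $y=\ell_\cA$ and take expectations, using $E(\ell_\cA)=D_\cA$ and $E(e^{-\ell_\cA})\le1$.
\end{proof}

\end{document}
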